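\documentclass[11pt,letterpaper]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{result}{Result}

\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ac}{A^\star}
\newcommand{\xc}{X^\star}

\title{A Greedy Proof that the Lov\'asz Theta Function\\ Recovers Planted Clique Covers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hou, Soh and Varvitsiotis proved that a planted clique cover is the unique optimal solution of the semidefinite program defining the Lov\'asz theta function, provided that the edges between cliques are sparse enough. Their proof constructs a dual certificate by projection and controls it with incoherence estimates. We give a short elementary proof of their deterministic and random recovery theorems. Two maximum independent sets that differ in one vertex force two columns of every optimal matrix to agree, and such sets can be found greedily. The argument also proves more. With $k$ cliques of arbitrary sizes, it suffices that each vertex be adjacent to less than a $1/k$ fraction of every other clique. The earlier theorem required a fraction below $1/(4k^2)$, and the constant $1/k$ is best possible.
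\end{abstract}

\noindent \emph{Keywords}: clique cover, graph coloring, Lov\'asz theta function, exact recovery, independent transversal

\section{Introduction}

A clique cover of a graph $G=(\V,\E)$ is a partition of its vertices into cliques, or equivalently a coloring of the complement $\overline{G}$. Finding a cover with the fewest cliques is NP-hard. Hou, Soh and Varvitsiotis \cite{HSV} showed that the Lov\'asz theta function nevertheless finds such a cover when one has been planted and the remaining edges are sparse. The purpose of this paper is to give a simple proof of their theorem.

\paragraph{Planted clique cover models.} Throughout, $\C_1,\ldots,\C_k$ is a partition of $\V$ into nonempty cliques of $G$, and $n_l=|\C_l|$. We assume $k\ge2$. (For $k=1$ the graph is complete, and Lemma~\ref{lem:unique} shows that recovery is certain.) We consider the two settings of \cite{HSV}. In a \emph{planted clique cover instance} with parameter $p$, the partition is fixed, and each pair of vertices from different cliques is an edge independently with probability $p$. In the deterministic setting, $G$ has the \emph{$c$-sparse clique cover ($c$-SCC) property}:
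\begin{equation}\tag{$c$-SCC}\label{eq:scc}
\text{for every } l, \text{ each vertex outside } \C_l \text{ has at most } c\,n_l \text{ neighbors in } \C_l .
\end{equation}

\paragraph{Lov\'asz theta function.} Let $J$ be the all-ones matrix and $\bone_S$ the indicator vector of a set $S\subseteq\V$. The theta function \cite{Lov} is the value of the semidefinite program
\begin{equation}\tag{P}\label{eq:P}
\vartheta(G)=\min_{A,\,t}\big\{\,t \;:\; tI+A-J\succeq0,\ \ A_{u,v}=0 \text{ whenever } u=v \text{ or } (u,v)\notin\E\,\big\},
\end{equation}
where $A$ ranges over real symmetric matrices indexed by $\V$. The planted cover is encoded by
\[
\ac=k\sum_{l=1}^k\bone_{\C_l}\bone_{\C_l}^T-kI,\qquad \xc=kI+\ac-J .
\]
Thus $\xc$ equals $k-1$ on each diagonal block $\C_i\times\C_i$ and $-1$ elsewhere. For any vector $\bx$, put $s_l=\bone_{\C_l}^T\bx$. Then $\bx^T\xc\bx=k\sum_l s_l^2-(\sum_l s_l)^2\ge0$ by Cauchy--Schwarz, so $(\ac,k)$ is feasible for \eqref{eq:P}.

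\paragraph{Related work.} The proof in \cite{HSV}, which is the only one we know of, has two parts. The first shows that $(\ac,k)$ is an extreme point of the feasible region, using a general criterion for spectrahedra. The second builds a strictly complementary dual solution by projecting an explicit matrix onto an intersection of two subspaces, and bounds the error through an incoherence theorem. Our proof needs neither part.

Up to scaling and complementation, \eqref{eq:P} is the strict vector coloring program of Karger, Motwani and Sudan \cite{KMS}. Graphs with a unique optimal vector coloring were studied by Pak and Vilenchik \cite{PV} and by Godsil et al.\ \cite{GRRSV}, using stress matrices. Closest to our argument is the work of Mirka, Smedira and Williamson \cite[Theorems 3.3 and 3.4]{MSW}. They prove uniqueness for $(k-1)$-trees by summing rank-one matrices over $k$-cliques to obtain a dual solution of high rank. Our Lemma~\ref{lem:unique} rests on the same mechanism, in primal form and without a rank computation.

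The combinatorial ingredients are classical. Two vertices that complete the same $(k-1)$-clique receive the same color in every $k$-coloring, and forced colors of this kind drive the algorithms of Turner \cite{Tur} and of Blum and Spencer \cite{BS} for random colorable graphs. The greedy construction of independent transversals is folklore. Our contribution is to observe that these ingredients suffice for the theorems of \cite{HSV}, and that they give the sharp sparsity threshold.

Finally, Coja-Oghlan \cite{CO} gave semidefinite programming algorithms that color semirandom graphs with planted classes of equal size. For large $k$ they tolerate much more noise than Result~\ref{res:random} below, and we claim no improvement on that work.

\paragraph{Recovery of planted clique covers via $\vartheta(G)$.} The hypotheses in \cite{HSV} involve the constant
\begin{equation}\label{eq:c0}
c_0:=\min\bigg\{\frac14\Big(\frac{\min_l 1/n_l}{\sum_l 1/n_l}\Big)^2,\ \frac1{100}\bigg\}\ \le\ \frac1{4k^2}.
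\end{equation}
The inequality holds because a sum of $k$ terms is at least $k$ times the smallest one. We prove the following two statements. Their ``in particular'' clauses are Results 1 and 2 of \cite{HSV}.

\begin{result}\label{res:random}
Let $G$ be a planted clique cover instance with any parameter $p\in[0,1]$. Then $(\ac,k)$ is the unique optimal solution of \eqref{eq:P} with probability at least
\begin{equation}\label{eq:new}
1-\sum_{i=1}^k n_i\sum_{j\ne i}\big(1-(1-p)^k\big)^{n_j}.
\end{equation}
In particular, if $p<c_0$, this probability is greater than
\begin{equation}\label{eq:old}
1-\sum_{i=1}^k n_i\sum_{j\ne i}\exp\big(-2n_j(c_0-p)^2\big).
\end{equation}
\end{result}

For a fixed number of cliques of equal size $n\to\infty$, the bound \eqref{eq:new} tends to $1$ for every fixed $p<1$.

\begin{result}\label{res:det}
If $G$ has the $c$-SCC property for some $c<1/k$, then $(\ac,k)$ is the unique optimal solution of \eqref{eq:P}. In particular, this holds if $c<c_0$.
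\end{result}

Proposition~\ref{prop:sharp} shows that uniqueness can fail at $c=1/k$, for every $k\ge2$.

\subsection{Proof Outline}

Call two vertices $u,v\in\C_i$, possibly equal, \emph{linked} if there is a set $T\subseteq\V\setminus\C_i$ of $k-1$ vertices such that $T\cup\{u\}$ and $T\cup\{v\}$ are both independent.

\paragraph{Step 1: Links force uniqueness.} An optimal matrix $X=tI+A-J$ annihilates the indicator vector of every independent set of size $k$, so linked vertices have equal columns. Given enough links, $X$ is constant on blocks, and the constraints of \eqref{eq:P} fix the constants (Section~\ref{sec:unique}).

\paragraph{Step 2: Sparse graphs have links.} We choose $T$ one clique at a time. Each choice has to avoid the neighbors of at most $k$ vertices, which is possible when $ck<1$ (Section~\ref{sec:det}).

\paragraph{Step 3: Planted instances have links.} Each of these choices looks only at edges that have not been examined before, so a union bound suffices (Section~\ref{sec:random}).

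\section{Uniqueness of $(\ac,k)$}\label{sec:unique}

We use one standard fact: if $X\succeq0$ and $\bx^TX\bx=0$, then $X\bx=0$. Indeed, $\bx^TX\bx=\|X^{1/2}\bx\|^2$.

\begin{lemma}\label{lem:unique}
Suppose that each clique $\C_i$ has a vertex $r_i$ that is linked to every vertex of $\C_i$. Then $(\ac,k)$ is the unique optimal solution of \eqref{eq:P}.
\end{lemma}

\begin{proof}
Since $(\ac,k)$ is feasible, it suffices to show that any feasible $(A,t)$ with $t\le k$ equals $(\ac,k)$. Put $X=tI+A-J$. Let $S$ be any independent set of size $k$; the hypothesis provides at least one. As $A$ vanishes on $S\times S$,
\[
0\ \le\ \bone_S^TX\bone_S\ =\ tk-k^2\ \le\ 0 .
\]
Hence $t=k$, and $X\bone_S=0$ for every such $S$.

Let $u\in\C_i$, and let $T$ link $u$ to $r_i$. Subtracting $X\bone_{T\cup\{r_i\}}=0$ from $X\bone_{T\cup\{u\}}=0$ shows that columns $u$ and $r_i$ of $X$ are equal. Since $X$ is symmetric, it is therefore constant on each block $\C_i\times\C_j$, as is $\xc$.

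An independent set $S$ of size $k$ has exactly one vertex in each clique, so $S\times S$ meets every block. On $S\times S$, both $X$ and $\xc$ equal $kI-J$. Thus $X=\xc$ and $A=\ac$.
\end{proof}

\section{Exact recovery under the $c$-SCC condition}\label{sec:det}

Fix an ordering of $\V$. Given $u,v\in\C_i$, we try to link them as follows.

\paragraph{Greedy procedure.} Start with $T=\emptyset$ and visit the cliques $\C_j$, $j\ne i$, in increasing order of $j$. At $\C_j$, call a vertex \emph{blocked} if it has a neighbor in $W:=T\cup\{u,v\}$. If every vertex of $\C_j$ is blocked, stop and fail. Otherwise add the first unblocked vertex of $\C_j$ to $T$.

\medskip
If the procedure does not fail, the final set $T$ links $u$ and $v$. On arrival at $\C_j$ at most $k-2$ vertices have been chosen, so
\begin{equation}\label{eq:W}
|W|\le k\qquad\text{and}\qquad W\cap\C_j=\emptyset .
\end{equation}

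\begin{proof}[Proof of Result~\ref{res:det}]
By \eqref{eq:W} and \eqref{eq:scc}, at most $kc\,n_j<n_j$ vertices of $\C_j$ are blocked, so the procedure never fails. Hence any two vertices of the same clique are linked, and Lemma~\ref{lem:unique} applies. The last assertion follows because $c_0<1/k$ by \eqref{eq:c0}.
\end{proof}

The next example is not needed for recovery. It shows that the count above cannot be improved.

\begin{proposition}\label{prop:sharp}
For all $k\ge2$ and $m\ge1$, there is a graph with $k$ planted cliques of size $km$ that has the $(1/k)$-SCC property and for which \eqref{eq:P} has more than one optimal solution.
\end{proposition}

\begin{proof}
Take $\V=[k]\times[k]\times[m]$, and join two distinct vertices if they agree in the first or in the second coordinate. Let $\C_l$ consist of the vertices with first coordinate $l$. A vertex outside $\C_l$ has exactly $m=|\C_l|/k$ neighbors in $\C_l$. The set $S=\{(l,l,1):l\in[k]\}$ is independent, so every feasible $(A,t)$ satisfies $0\le\bone_S^T(tI+A-J)\bone_S=k(t-k)$, that is, $t\ge k$. The partitions by first and by second coordinate are different covers by $k$ cliques. They give two different feasible points with $t=k$.
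\end{proof}

\section{Recovery in the planted model}\label{sec:random}

\begin{proof}[Proof of Result~\ref{res:random}]
Fix a vertex $r_i$ in each $\C_i$, and run the greedy procedure on the pair $u,r_i$ for every $i$ and every $u\in\C_i$. By Lemma~\ref{lem:unique}, recovery holds if none of these runs fails.

Consider one run and one index $j\ne i$. Condition on the subgraph induced by $\V\setminus\C_j$. This determines whether the run reaches $\C_j$ and, if it does, the set $W$ on arrival. The pairs between $W$ and $\C_j$ are still edges independently with probability $p$. By \eqref{eq:W}, the vertices of $\C_j$ are therefore blocked independently, each with probability
\[
1-(1-p)^{|W|}\ \le\ 1-(1-p)^k .
\]
So the run fails at $\C_j$ with probability at most $(1-(1-p)^k)^{n_j}$. A union bound over $i$, $u$ and $j$ gives \eqref{eq:new}.

If $p<c_0$, then $kp<1/4$ and $0<c_0-p\le1/100$ by \eqref{eq:c0}. Hence
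\[
1-(1-p)^k\ \le\ kp\ <\ \tfrac14\ <\ \exp\big(-2(c_0-p)^2\big),
\]
and \eqref{eq:new} is strictly greater than \eqref{eq:old}.
\end{proof}

\section{Future directions}

Proposition~\ref{prop:sharp} settles the deterministic threshold in terms of $k$, but Result~\ref{res:random} does not locate the threshold of the random model. For ten cliques of size ten, \eqref{eq:old} applies only when $p<1/400$, while \eqref{eq:new} gives recovery with probability above $0.9$ at $p=0.05$. The experiments in \cite{HSV} show recovery up to $p\approx0.4$, and suggest a phase transition when the number and the size of the cliques grow together. Lemma~\ref{lem:unique} needs independent sets of size $k$, whereas \eqref{eq:P} may recover the cover without them. We expect that locating this transition will require spectral information.

\end{document}
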